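# Discrete Randomization in the War of Attrition under Uncertainty: Global Structure and the Optimal Modulus of Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Markov-perfect equilibria of a two-player war of attrition driven by a linear diffusion, under the standing assumptions of Décamps, Gensbittel, and Mariotti (2022). They show that, if the players' stand-alone exit thresholds differ and an additional Lipschitz condition holds, then stopping intensities are purely atomic above the highest state at which someone stops for sure. We first prove, without either hypothesis, that over the whole continuation region each intensity is the sum of atoms and an explicit density. We then extend their atomicity theorem to that whole region, replacing the Lipschitz condition by an Osgood-type condition on waiting costs that includes locally bounded variation. Osgood's condition is optimal among concave moduli of continuity. For every other such modulus, including every Hölder modulus with exponent below 1, we construct a game with distinct thresholds and an equilibrium in which both intensities have a nonzero absolutely continuous part.

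**Keywords:** War of Attrition, Mixed-Strategy Equilibrium, Local Time, Osgood Condition.

**JEL Classification:** C61, C73, D25.

## 1 Introduction

Many conflicts end only when one side gives up. Animals contest a resource (Maynard Smith (1974)), and firms wait for a rival to leave a shrinking market (Ghemawat and Nalebuff (1985)). Under complete information, costly delay in such conflicts is usually explained by mixed strategies. When payoffs move with market conditions, a player may mix by conceding at a finite rate over a range of states, or by concentrating his concessions on isolated states. These behaviors yield different predictions about where exit is observed, so it matters which of them is consistent with equilibrium.

Décamps, Gensbittel, and Mariotti (2022), hereafter DGM, answer this question for players who would exit at different thresholds against an opponent who never concedes. By their Theorem 2, the intensity measures of any Markov-perfect equilibrium (MPE) are then purely atomic above the highest state at which some player concedes for sure. Two issues remain. First, as DGM note, stopping regions may have gaps, and the theorem does not describe play in them. Second, the proof requires the diffusion coefficients and the second derivatives of the exit payoffs to be locally Lipschitz. We resolve both issues under DGM's other assumptions.

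Our first main result, Theorem 1, needs neither asymmetry nor additional regularity. Over the entire continuation region, each intensity measure consists of atoms and of an explicit density, carried by the set where both players are indifferent. A singular continuous component never occurs. If the stand-alone thresholds differ, a density can appear only together with infinitely many alternating atoms.

Our second main result, Theorem 2, eliminates the density when the thresholds differ and the players' waiting costs satisfy an Osgood-type condition. Log-Lipschitz continuity suffices, and so does locally bounded variation. Over compact sets of states where both players strictly prefer winning to conceding, the number of atoms is then bounded uniformly across equilibria.

Our third main result, Theorem 3, shows that regularity is essential. Take a game with Lipschitz data and equal thresholds, and any concave modulus that violates Osgood's condition. We perturb one player's exit payoff, by an arbitrarily small amount as measured by that modulus, so that the thresholds differ and yet both players randomize with a density in some MPE. Hence DGM's theorem holds for a given concave modulus of continuity if and only if it is an Osgood modulus. In particular, it fails for Hölder data.

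### Related Literature

Murto (2004) studies pure-strategy exit under uncertainty, including stopping regions with gaps. Steg (2015) and Georgiadis, Kim, and Kwon (2022) construct absolutely continuous equilibria for symmetric players, and the latter rule them out when liquidation values differ. Theorem 3 is consistent with this, because its equilibria also have atoms. Christensen and Schultz (2024) and Décamps, Gensbittel, and Mariotti (2024) prove the existence of MPEs for more general payoffs.

The closest work is DGM and its revised version, Décamps, Gensbittel, and Mariotti (2023). We take from DGM the model, the properties of best replies, and the description of alternating thresholds by intersecting tangents, which uses the change of variables of Dayanik and Karatzas (2003). Our Lemma 2 sharpens their argument against the accumulation of thresholds. We understand that the revised version also treats equal thresholds, with Lipschitz data and above the stopping regions, and we claim no novelty for that case.

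The mechanism behind Theorem 3 has a precedent in billiards. Halpern (1977) constructs a $C^2$ convex table on which a ball bounces infinitely often in finite time, and shows that more smoothness prevents this. The integral condition is that of Osgood (1898) for uniqueness in ordinary differential equations.

Section 2 presents the model and Section 3 the equilibrium concept. Section 4 gives an example and the heuristics. Section 5 contains the main results. The proofs are in Appendices A–C.

## 2 The Model

### 2.1 The Game

Market conditions follow a diffusion
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t$$
over $\mathcal I=(\alpha,\beta)$, where $b$ and $\sigma>0$ are continuous and both endpoints are natural. We work on the canonical space, with its usual filtration and shifts $\theta_t$. The players are $i\in\{1,2\}$ and $j=3-i$, and the discount rate is $r>0$. If they concede at times $\tau^i$ and $\tau^j$, player $i$ obtains
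$$J^i(x,\tau^i,\tau^j)=\mathbf E_x\Big[1_{\{\tau^i\le\tau^j\}}e^{-r\tau^i}R^i(X_{\tau^i})+1_{\{\tau^i>\tau^j\}}e^{-r\tau^j}G^i(X_{\tau^j})\Big].$$
Discounted payoffs at an infinite time are zero. His *stand-alone value* is $V_{R^i}(x)=\sup_\tau\mathbf E_x[e^{-r\tau}R^i(X_\tau)]$.

### 2.2 Technical Assumptions

**Payoffs.** The function $R^i$ is $C^2$, and $G^i$ is $C^1$ and piecewise $C^2$. With $\mathcal Lu=bu'+\frac12\sigma^2u''$, player $i$'s *waiting cost* per unit of variance is the continuous function
$$k^i=\frac{rR^i-\mathcal LR^i}{\sigma^2}.$$
We maintain DGM's assumptions A1–A7 throughout.

- **A1–A2.** For each $x$, $\mathbf E_x[\sup_te^{-rt}|R^i(X_t)|]<\infty$ and $e^{-rt}R^i(X_t)\to0$ $\mathbf P_x$-a.s.
- **A3.** For some $x_0^i\in\mathcal I$, $k^i>0$ over $(\alpha,x_0^i)$ and $k^i<0$ over $(x_0^i,\beta)$. Moreover, $R^i$ is positive somewhere.

The last clause is implicit in DGM. The stand-alone stopping region is then $(\alpha,x_{R^i}]$ for a threshold $x_{R^i}\in(\alpha,x_0^i)$.

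- **A4–A5.** A1–A2 hold with $G^i$ in place of $R^i$.
- **A6.** $G^i\ge V_{R^i}$, with strict inequality exactly over $(\alpha^i,\beta)$, for some $\alpha^i\in[\alpha,x_{R^i})$.
- **A7.** $\mathcal LG^i-rG^i\le0$ wherever $G^i$ is twice differentiable.

Let $\bar\alpha=\alpha^1\vee\alpha^2$. Then $\mathcal U=(\bar\alpha,\beta)$ is the set where $G^i>R^i$ for both players. DGM's Theorem 2 also uses the following assumption, which we impose only when we say so.

- **A8.** The functions $b$, $\sigma$, $R^{1\prime\prime}$, and $R^{2\prime\prime}$ are locally Lipschitz.

**A weaker regularity condition.** A *modulus* is a continuous, concave, nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ that vanishes exactly at $0$. Thus $\omega(s)/s$ is nonincreasing. The modulus is *Osgood* if $\int_0^1ds/\omega(s)=\infty$.

- **O.** For each compact interval $I\subset\mathcal U$, there are an Osgood modulus $\omega$ and a nondecreasing function $\Theta:I\to\mathbb R$ such that
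$$|k^i(x)-k^i(x')|\le\omega\big(|\Theta(x)-\Theta(x')|\big),\qquad x,x'\in I,\quad i=1,2.$$

With $\Theta(x)=x$, this covers A8 and log-Lipschitz waiting costs. With $\omega(s)=s$, it covers waiting costs of locally bounded variation.

**A change of variables.** Let $\psi$ and $\phi$ be the increasing and decreasing positive solutions of $\mathcal Lu=ru$. Then $\zeta=\phi/\psi$ is a decreasing $C^2$ diffeomorphism from $\mathcal I$ onto $(0,\infty)$. Set $\zeta(\alpha)=\infty$, $\bar y=\zeta(\bar\alpha)$, $z^i=\zeta(x_{R^i})$, and $\hat u=(u/\psi)\circ\zeta^{-1}$.

Call $u$ *DC* if it is locally a difference of convex functions. For such $u$, define the measure
$$\mathcal Au=\tfrac12u''(dx)+\frac{bu'-ru}{\sigma^2}\,dx.$$
Differentiating $u=\psi\cdot\hat u\circ\zeta$ twice and using $\mathcal A\psi=\mathcal A\phi=0$ gives, for relatively compact Borel sets $E$,
$$\hat u''(\zeta(E))=\int_E\frac{2}{\psi|\zeta'|}\,d\mathcal Au. \tag{1}$$
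In particular,
$$w^i\equiv-(\hat R^i)''=\frac{2k^i}{\psi\,\zeta'^2}\circ\zeta^{-1}. \tag{2}$$
Let $T^i_c$ be the tangent to $\hat R^i$ at $c$. By Taylor's formula,
$$T^i_c(y)-\hat R^i(y)=\int_y^c(s-y)\,w^i(s)\,ds. \tag{3}$$
Hence the tangents at $c<d$ meet at $y$ if and only if
$$\int_c^d(s-y)\,w^i(s)\,ds=0. \tag{4}$$
When $w^i>0$ over $[c,d]$, this says that $y$ is the *$w^i$-barycenter* of $[c,d]$.

We use three standard consequences of A1–A7 (DGM, Section 2.2 and Appendices B–C).

- **G1.** The set $\{w^i>0\}$ is an open half-line containing $[z^i,\infty)$. Along it, the intercept $T^i_c(0)$ increases strictly with $c$ and vanishes at $c=z^i$.
- **G2.** $\hat V_{R^i}=T^i_{z^i}>\hat R^i$ over $(0,z^i)$, and $\hat V_{R^i}=\hat R^i>0$ over $[z^i,\infty)$. For $c\ge z^i$, $T^i_c$ has positive slope.
- **G3.** $\hat G^i$ is positive and concave, $\hat G^i(0+)=0$, and $\hat G^i(y)/y\to0$ as $y\to\infty$.

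### 2.3 An Example: Exit in Duopoly

Suppose that each duopolist earns a flow profit $\pi(X_t)$ and that firm $i$ can be liquidated for $l^i$. Net of the value of perpetual duopoly, its exit payoff is $R^i(x)=l^i-\mathbf E_x\int_0^\infty e^{-rt}\pi(X_t)\,dt$. Therefore
$$k^i=\frac{rl^i-\pi}{\sigma^2}.$$
Here A8 forces $\pi$ to be locally Lipschitz. Condition O holds for every continuous increasing $\pi$, provided $\sigma$ has locally bounded variation.

## 3 Mixed Strategies and Equilibrium Concept

### 3.1 Markov Strategies

Let $L^x_t$ be the semimartingale local time of $X$, and write $L^\nu_t=\int L^x_t\,\nu(dx)$. By DGM's Theorem 1, a Markov strategy is a pair $(\mu^i,S^i)$, where $S^i$ is closed in $\mathcal I$ and $\mu^i$ is a nonnegative Radon measure over $\mathcal I\setminus S^i$. Its conditional survival and distribution functions are
$$\Lambda^i_t=1_{\{t<\tau_{S^i}\}}\exp\big(-L^{\mu^i}_t\big),\qquad\Gamma^i_t=1-\Lambda^i_t,$$
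where $\tau_{S^i}$ is the entry time of $S^i$ and $\Lambda^i_{0-}=1$. Player $i$ concedes at $\gamma^i(u^i)=\inf\{t:\Gamma^i_t>u^i\}$, where $u^1$ and $u^2$ are uniform over $[0,1]$ and independent of each other and of $X$.

The game ends no later than the exit time of the *continuation region*
$$D=\mathcal I\setminus(S^1\cup S^2).$$
Thus the intensity measures affect the outcome only through their restrictions to $D$. DGM's Theorem 2 concerns the top component $(s^1\vee s^2,\beta)$ of $D$, where $s^i=\max S^i$ and $\max\emptyset=\alpha$.

### 3.2 Markov-Perfect Equilibria

An MPE is a profile of Markov strategies such that, for every $x$, each player $i$ attains $\bar J^i(x)=\sup_\tau J^i(x,\tau,(\mu^j,S^j))$. We borrow the following result, which does not require A8.

**Lemma 1 (DGM, Propositions 1–2).** *In any MPE, $\bar J^i$ is continuous, $V_{R^i}\le\bar J^i\le G^i$, and $\bar J^i=R^i$ over $S^i\cup(\operatorname{supp}\mu^i\cap D)$. Moreover, $\tau_{S^i}$ attains $\bar J^i(x)$ for every $x$.*

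The next proposition extends the variational system in DGM's Theorem 3 to arbitrary Markov strategies.

**Proposition 1.** *A profile of Markov strategies is an MPE if and only if, for each $i$, there is a continuous function $v^i$ over $\mathcal I$ that is DC over $\mathcal I\setminus S^j$ and satisfies:*

- **V1.** *$R^i\vee0\le v^i\le G^i$, and $v^i=G^i$ over $S^j$;*
- **V2.** *$v^i=R^i$ over $S^i\cup(\operatorname{supp}\mu^i\cap D)$;*
- **V3.** *$\mathcal Av^i+(G^i-v^i)\mu^j\le0$ over $\mathcal I\setminus S^j$, with equality over $D$.*

*In that case, $v^i=\bar J^i$.*

## 4 MPEs with Many Thresholds: Heuristics

### 4.1 An Explicit MPE

Let $X$ be a standard Brownian motion, $r=\frac12$, and $G^1=G^2=2$. Define
$$k(s)=\tfrac12-e\big(1-e^{-(s-1)^+}\big),\qquad R(x)=\int_{\mathbb R}e^{-|x-s|}k(s)\,ds,$$
and let $R^1=R$ and $R^2=R(\cdot+\Delta)$ for some $\Delta\in[0,\frac12)$.

**Proposition 2.** *This game satisfies A1–A8, with $x_{R^1}=0$ and $x_{R^2}=-\Delta$. If $\Delta>0$, it has a purely atomic MPE with $S^1=S^2=\emptyset$. The atoms are the points $-2n\Delta$, $n\ge0$, with $n$ even for player 1 and $n$ odd for player 2.*

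Thus the randomization thresholds can become dense in a half-line as the asymmetry vanishes. The question is whether they can accumulate inside $\mathcal U$ in a fixed asymmetric game.

### 4.2 Where Osgood's Condition Comes From

The following argument is informal and is not used in the proofs. In the variable $y=\zeta(x)$, a player's value between two of his own thresholds consists of two tangents, which meet at his opponent's threshold. By (4), each threshold is thus a barycenter of its neighbors.

If the weights have modulus of continuity $\omega$, a step of length $u$ can be followed by one that is shorter by about $u\,\omega(u)$, but not by more. At the fastest, the step length therefore decays like a solution of $du/dy=-\omega(u)$. Such a solution reaches zero within a bounded distance exactly when $\omega$ is not Osgood. Where it does, both players are indifferent, and they can go on to randomize with densities.

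## 5 Main Results

### 5.1 The Structure of MPEs

Given an MPE, define
$$C^i=\{\bar J^i=R^i\},\qquad K=C^1\cap C^2\cap\mathcal U,\qquad Z^i=(C^i\cap D)\setminus K,\qquad Z=Z^1\cup Z^2.$$
Both players are willing to concede over $K$, whereas only player $i$ is over $Z^i$.

**Theorem 1.** *Under A1–A7, every MPE satisfies $K\subset D\subset\mathcal U$ and has the following properties.*

*(i) Each compact subset of $\mathcal U\setminus K$ contains finitely many points of $Z$ and meets finitely many components of $S^1\cup S^2$. In any interval included in $D\setminus K$, the points of $Z^1$ and $Z^2$ alternate.*

*(ii) Over $D$,*
$$\mu^i(dx)=\sum_{q\in Z^i}\mu^i(\{q\})\,\delta_q(dx)+1_K(x)\,\frac{k^j(x)}{G^j(x)-R^j(x)}\,dx, \tag{5}$$
*and $\mu^i(\{q\})>0$ for every $q\in Z^i\setminus\{x_{R^i}\}$.*

*(iii) Let $x\in K$ be an endpoint of a component $Q$ of $\mathcal U\setminus K$. Then both $Z^1\cap Q$ and $Z^2\cap Q$ accumulate at $x$, unless $Q=(x,\beta)$ and $x=x_{R^1}=x_{R^2}$.*

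### 5.2 The Atomicity Result

**Theorem 2.** *Under A1–A7 and O, every MPE is of one of two types.*

1. *$K=\emptyset$. The restrictions of $\mu^1$ and $\mu^2$ to $D$ are purely atomic, with finitely many atoms in $[a,\beta)$ for each $a\in\mathcal U$.*
2. *$x_{R^1}=x_{R^2}$, $K=(\bar\alpha,x_{R^1}]$, and $D=\mathcal U$. The restrictions of $\mu^1$ and $\mu^2$ to $D$ are absolutely continuous, with the densities in (5).*

*If $x_{R^1}\ne x_{R^2}$, every MPE is of the first type, and the number of atoms in $D\cap[a,\beta)$ has a bound that depends only on the game and on $a$.*

The bound comes from the next estimate, which is valid for any modulus.

**Proposition 3.** *Assume A1–A7 and $z^1\ne z^2$. Let $z=z^1\wedge z^2<y^*<\bar y$. Let $0<m\le M$ and $g>0$, let $\omega$ be a modulus, and let $\Theta:[z,y^*]\to\mathbb R$ be such that $\Theta(y)-y$ is nondecreasing. Suppose that, for each $i$, $w^i\le M$ and $\hat G^i-\hat R^i\ge g$ over $[z,y^*]$, and that*
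$$w^i(y)\ge m,\qquad|w^i(y)-w^i(y')|\le\omega\big(|\Theta(y)-\Theta(y')|\big) \tag{6}$$
*for all $y,y'$ in the possibly empty interval $[z^i,y^*]$. Set*
$$\delta=\sqrt{m/M}\,\min\Big\{|z^1-z^2|,\sqrt{2g/M}\Big\},\qquad B=\frac{\Theta(y^*)-\Theta(z)}{m}.$$
*If $\int_{\delta_0}^{\delta}ds/\omega(s)\ge B$ for some $\delta_0\in(0,\delta)$, then, in every MPE, $\zeta(K)$ does not meet $(0,y^*]$, and the points of $\zeta(Z)\cap(0,y^*]$ are at least $\delta_0$ apart.*

For waiting costs of locally bounded variation, we can take $\omega(s)=s$ and $\delta_0=\delta e^{-B}$. There are then at most $1+(y^*-z)e^B/\delta$ thresholds in $(0,y^*]$. With the other constants fixed, this bound has order $1/|z^1-z^2|$ as the asymmetry vanishes. The MPEs of Proposition 2 attain this order.

### 5.3 The Sharpness Result

For a compactly supported $C^2$ function $\eta$, let
$$\|\eta\|_\omega=\|\eta\|_{C^2}+\sup_{x\ne x'}\frac{|\eta''(x)-\eta''(x')|}{\omega(|x-x'|)}.$$

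**Theorem 3.** *Consider a game satisfying A1–A8 with $x_{R^1}=x_{R^2}$. Let $\omega$ be a modulus that is not Osgood, let $F\subset(\bar\alpha,x_{R^1})$ be nonempty and compact, and let $\varepsilon>0$. There is a function $\eta$, compactly supported in $\mathcal U$ and with $\|\eta\|_\omega\le\varepsilon$, such that the game in which $R^2$ is replaced by $R^2+\eta$:*

*(i) satisfies A1–A7 and has distinct stand-alone thresholds;*

*(ii) has an MPE with $D=\mathcal U$ and $K=(\bar\alpha,\min F]\cup F$.*

By (5), both players randomize with a positive density over $K$ in this MPE. As the intensities are locally finite over $\mathcal U$, this happens with positive probability from every initial state in $\mathcal U$. The set $F$ may be, for instance, a Cantor set of positive measure.

**Corollary 1.** *Fix a modulus $\omega$. Consider the games satisfying A1–A7 and $x_{R^1}\ne x_{R^2}$ whose waiting costs have, over each compact interval, a multiple of $\omega$ as a modulus of continuity. The intensity measures of all MPEs of all these games are purely atomic over $D$ if and only if $\omega$ is Osgood. The same holds with $(s^1\vee s^2,\beta)$ in place of $D$.*

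The counterexamples are nevertheless exceptional, much as nonuniqueness is for differential equations with continuous coefficients (Orlicz (1932)). Fix $X$, $r$, and $G^i$ and $\alpha^i$ for $i=1,2$. Let $\mathcal R$ be the set of pairs $(R^1,R^2)$ for which A1–A7 hold, with the topology of $C^2$ convergence over compact sets.

**Corollary 2.** *For each $a\in\mathcal U$, there is an open and dense subset of $\mathcal R$ over which, in every MPE, the restrictions of $\mu^1$ and $\mu^2$ to $D\cap[a,\beta)$ consist of finitely many atoms.*

## Appendix A: Proofs for Section 3

**Proof of Proposition 1.** Fix $i$ and a continuous function $v$ satisfying V1. Define
$$N_t=\int_{[0,t]}e^{-rs}G^i(X_s)\,d\Gamma^j_s+e^{-rt}\Lambda^j_t\,v(X_t).$$
Because $v=G^i$ over $S^j$, the jumps of the two terms at $\tau_{S^j}$ cancel. So $N$ is continuous, starts at $v(X_0)$, and is constant after $\tau_{S^j}$. It lies between $0$ and the integrable variable $\sup_se^{-rs}G^i(X_s)$, and by A5 it extends continuously to $t=\infty$. For every stopping time $\tau$,
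$$J^i(x,\tau,(\mu^j,S^j))=\mathbf E_x\big[N_\tau-e^{-r\tau}\Lambda^j_{\tau-}(v-R^i)(X_\tau)\big]. \tag{A.1}$$

Two identities hold up to the exit time of any compact interval in $\mathcal I\setminus S^j$. First, let
$$\tilde N_t=e^{-rt}v(X_t)+\int_0^te^{-rs}(G^i-v)(X_s)\,dL^{\mu^j}_s.$$
By integration by parts, $N$ is a semimartingale if and only if $\tilde N$ is, and then
$$dN_t=\Lambda^j_t\,d\tilde N_t. \tag{A.2}$$
Second, if $u$ is DC, the Itô–Tanaka and occupation time formulas (Revuz and Yor (1999, Chapter VI, §1)) show that
$$e^{-rt}u(X_t)-\int_0^te^{-rs}\,dL^{\mathcal Au}_s\quad\text{is a local martingale.} \tag{A.3}$$

*Sufficiency.* Let $v=v^i$ satisfy V1–V3. By (A.2)–(A.3), $N$ is a local supermartingale up to the exit time of any compact interval in $\mathcal I\setminus S^j$. It is a local martingale if that interval lies in $D$. Exhaust the components of these two open sets by compact intervals and use dominated convergence. Since $N$ is constant after $\tau_{S^j}$, it follows that $N$ is a supermartingale and that $N_{\cdot\wedge\tau_{S^i}}$ is a martingale.

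By (A.1), no stopping time yields more than $v(x)$. Since $\gamma^i(u)\le\tau_{S^i}$ for $u<1$, integrating (A.1) over $u$ shows that $(\mu^i,S^i)$ yields
$$v(x)-\mathbf E_x\int_{[0,\infty)}e^{-rt}\Lambda^j_{t-}(v-R^i)(X_t)\,d\Gamma^i_t.$$
Before $X$ leaves $D$, $d\Gamma^i$ is carried by the times at which $X_t\in\operatorname{supp}\mu^i\cap D$. At the exit time, $\Gamma^i$ can jump only if $X$ is in $S^i$. Afterwards, $\Lambda^j_{t-}\,d\Gamma^i_t=0$. The integral therefore vanishes by V2. Hence the profile is an MPE and $v^i=\bar J^i$.

*Necessity.* Take $v=\bar J^i$. Over $S^j$, never conceding yields $G^i$. Together with Lemma 1, this gives V1 and V2.

We have $\Lambda^j_{t+s}=\Lambda^j_{t-}\cdot(\Lambda^j_s\circ\theta_t)$. By the Markov property and the optimality of $\tau_{S^i}$, $\mathbf E_x[N_t]$ is thus the payoff from $t+\tau_{S^i}\circ\theta_t$. Hence $\mathbf E_x[N_t]\le v(x)$ for all $x$ and $t$. The Markov property then gives
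$$\mathbf E_x[N_{t+s}\mid\mathcal F_t]=\int_{[0,t)}e^{-ru}G^i(X_u)\,d\Gamma^j_u+e^{-rt}\Lambda^j_{t-}\mathbf E_{X_t}[N_s]\le N_t,$$
so $N$ is a supermartingale. By (A.1), $\mathbf E_x[N_{\tau_{S^i}}]=v(x)$, so $N_{\cdot\wedge\tau_{S^i}}$ is a martingale.

Let $I$ be a component of $\mathcal I\setminus S^j$. Integrating (1) twice gives a DC function $p$ over $I$ with $\mathcal Ap=-(G^i-v)\mu^j$. Let $\tau$ be the exit time of $(c,d)$, where $[c,d]\subset I$. By (A.2), and by (A.3) applied to $p$, the process $e^{-rt}(v-p)(X_t)$ stopped at $\tau$ is a bounded local supermartingale. Therefore
$$(v-p)(x)\ge\mathbf E_x\big[e^{-r\tau}(v-p)(X_\tau)\big],\qquad x\in[c,d],$$
with equality if $[c,d]\subset D$. The right-hand side is the linear combination of $\psi$ and $\phi$ that agrees with $v-p$ at $c$ and $d$. So $\hat v-\hat p$ lies above its chords over $\zeta(I)$, and coincides with them over intervals in $\zeta(I\cap D)$. Thus $v$ is DC over $I$, and (1) gives V3. ∎

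## Appendix B: Proofs for Section 4

**Proof of Proposition 2.** Here $\psi(x)=e^x$ and $\phi(x)=e^{-x}$. The function $R$ is bounded, $R\le1$, and $R''=R-2k$. So the waiting costs are translates of $k$, which is Lipschitz and changes sign once. Because $\int e^{-s}(\frac12-k(s))\,ds=\frac12$,
$$R^i(x)=1-c^ie^x\quad\text{for }x\le\tfrac12,\qquad\text{where }c^1=\tfrac12,\ c^2=\tfrac12e^\Delta.$$
Hence A1–A8 hold with $\alpha^i=-\infty$. Also $\hat R^i(y)=\sqrt y-c^i$ for $y\ge e^{-1}$, and G1 gives the stated thresholds.

Let $\Delta>0$, let $P^i$ be the proposed set of atoms of player $i$, and define
$$v^i(x)=\begin{cases}\cosh\big(\operatorname{dist}(x,P^i)\big)-c^ie^x,&x\le0,\\ v^i(0)\,e^{-x},&x>0.\end{cases}$$
Over $(-\infty,0]$, $0<R^i\le v^i<\cosh1<2$. Moreover, $v^1(0)=V_{R^1}(0)$ and $v^2(0)\ge\frac12e^{-\Delta}=V_{R^2}(0)$. Hence $V_{R^i}\le v^i<2$ over $(0,\infty)$.

The measure $\mathcal Av^i$ is carried by the kinks of $v^i$. At each negative point of $P^j$, the derivative of $v^i$ jumps by $-2\sinh2\Delta$. At $0$, the jump is $0$ for $v^1$ and $e^\Delta-e^{2\Delta}<0$ for $v^2$. There are no other kinks. Thus $\mu^j=-\mathcal Av^i/(2-v^i)$ is a sum of positive atoms at the points of $P^j$, where $v^j=R^j$. Proposition 1 applies. ∎

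## Appendix C: Proofs for Section 5

In this appendix, **subsets of $\mathcal I$ are identified with their images under $\zeta$**. The order is thereby reversed, and $\mathcal U=(0,\bar y)$. Given an MPE, let $h^i$ be the transform $(\bar J^i/\psi)\circ\zeta^{-1}$ of player $i$'s value. We record four properties.

- **P1.** $h^i$ is concave over each interval in $D$, and affine over each interval in $D\setminus C^j$. This follows from V2, V3, and (1). By continuity, it extends to endpoints in $(0,\infty)$.
- **P2.** $S^i\subset C^i\subset[z^i,\infty)$, and an interval over which $h^i$ is affine contains at most one point of $C^i$. Indeed, $h^i\ge\hat V_{R^i}\geq \hat R^i$, G2 holds, and $\hat R^i$ is strictly concave over $[z^i,\infty)$.
- **P3.** At each $c\in C^i\cap D$, $h^i$ is differentiable, with tangent $T^i_c$. Indeed, it is concave near $c$ and touches the differentiable function $\hat R^i$ from above.
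- **P4.** For $c\ge z^i$, $h^i$ cannot equal $T^i_c$ near infinity, and it can equal $T^i_c$ near $0$ only if $c=z^i$. This follows from $0\le h^i\le\hat G^i$ and G1–G3.

**Proof of Theorem 1.** There are five steps.

*Step 1: The inclusions.* Over $(\zeta(\alpha^i),\infty)$, $h^i=\hat G^i=\hat R^i$ is strictly concave. If $D$ met this interval, V3 would make $h^i$ locally affine there. Since $D$ is open, it follows that $D\subset\mathcal U$. Over $S^j\cap\mathcal U$, $h^i=\hat G^i>\hat R^i$. Hence $K\subset D$.

*Step 2: Part (i).* Let $y\in\mathcal U\setminus K$. For some $j$, an open interval $I\subset\mathcal U$ around $y$ misses $C^j$, and hence misses $S^j$.

The set $C^i\cap I$ is connected or empty. Otherwise it would contain points $c<d$ with $(c,d)\cap C^i=\emptyset$. Then $(c,d)\subset D\setminus C^j$, contradicting P1–P2. If $C^i\cap I$ is a nondegenerate interval, P1–P2 also show that it misses the open set $D$, so it lies in $S^i$.

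Thus $I$ contains at most one point of $Z$ and meets at most one component of $S^1\cup S^2$. Compactness gives the first claim of (i). In particular, $Z$ is countable.

Between two consecutive points of $Z$ in an interval of $D\setminus K$, both $h^1$ and $h^2$ are affine. By P2, these points belong to different players, which proves (i). If $y_-<y<y_+$ are three such consecutive points and $y_\pm\in Z^i$, then P3 gives $T^i_{y_-}(y)=h^i(y)=T^i_{y_+}(y)$. By (4),
$$y\text{ is the }w^i\text{-barycenter of }[y_-,y_+]. \tag{C.1}$$

*Step 3: Formula (5).* By V2, the restriction of $\mu^i$ to $D$ is carried by $Z^i\cup K$. By P3, $h^j$ and $\hat R^j$ have the same derivative at each point of $K$. So the measures $(h^j)''$ and $(\hat R^j)''$ have no atoms in $K$, and they give equal mass to every interval in $D$ with endpoints in $K$.

Let $I\subset D$ be a compact interval that meets $K$. The compact set $K\cap I$ is such an interval minus countably many disjoint such intervals. Hence the two measures give it equal mass, and so their restrictions to $K$ coincide. In the original variable, (1) gives $\mathcal A\bar J^j=-k^j\,dx$ over $K$. Now V3 yields (5).

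*Step 4: The atoms are positive.* Let $q\in Z^i$ with $\mu^i(\{q\})=0$. By Step 2, $q$ is isolated in $C^1\cup C^2$. Let $(c,d)\subset(0,\infty)$ be the largest open interval around $q$ containing no other point of this set. It lies in $D$ and both intensity measures vanish over it. So $h^j$ is affine and $h^i=T^i_q$ there.

By P4, $d<\infty$. By P2, neither $c$ nor $d$ is in $C^i$. Thus $d\in C^j$, and P2 gives $c\notin C^j$. Therefore $c=0$, and P4 gives $q=z^i$.

*Step 5: Part (iii).* Let $c\in K$ be an endpoint of $Q$. Recall that $D$ is a neighborhood of $c$. If $Z\cap Q$ accumulates at $c$, then by alternation both $Z^1\cap Q$ and $Z^2\cap Q$ do.

Otherwise, $c$ is an endpoint of a component $Q'$ of $(0,\infty)\setminus(C^1\cup C^2)$ lying on the same side as $Q$. By P1 and P3, $h^i=T^i_c$ over $Q'$ for both players. By P2, the other endpoint of $Q'$ is not in $C^1\cup C^2$, so it is $0$ or $\infty$. By P4, it is $0$, and $c=z^1=z^2$. This is the stated exception. ∎

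The next lemma controls successive distances between thresholds.

**Lemma 2.** *Let $\omega$ be a modulus, let $m>0$, and let $\Theta(y)-y$ be nondecreasing. Let $y_1,y_2,\dots$ be a finite or infinite strictly monotone sequence, and set $u_n=|y_{n+1}-y_n|$. Suppose that each term with two neighbors is the barycenter of the interval between them, for some continuous weight satisfying (6) over that interval. Then*
$$\left|\int_{u_1}^{u_n}\frac{ds}{\omega(s)}\right|\le\frac{|\Theta(y_{n+1})-\Theta(y_1)|}{m}.$$

**Proof of Lemma 2.** Fix $2\le l\le n$, and let $w$ be the weight associated with $y_l$. Let $u\le u'$ be the numbers $u_{l-1},u_l$ in increasing order, and set $t_l=|\Theta(y_{l+1})-\Theta(y_{l-1})|$. Note that $t_l\ge u$.

Split the barycenter identity at $y_l$ and apply the mean value theorem to each part. This gives $w(s)u^2=w(s')u'^2$ for some $s,s'$ between $y_{l-1}$ and $y_{l+1}$. Hence
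$$\frac{u'}{u}\le\sqrt{1+\frac{\omega(t_l)}m}\le1+\frac{\omega(t_l)}{2m}.$$
Because $\omega(t_l)/t_l\le\omega(u)/u$,
$$\int_u^{u'}\frac{ds}{\omega(s)}\le\frac{u'-u}{\omega(u)}\le\frac{u\,\omega(t_l)}{2m\,\omega(u)}\le\frac{t_l}{2m}.$$
Sum over $l$, and use $\sum_lt_l\le2|\Theta(y_{n+1})-\Theta(y_1)|$. ∎

**Proof of Proposition 3.** Let $Q$ be a component of $D$, with left endpoint $c$. Either $c=0$ or $c\in(S^1\cup S^2)\cap\mathcal U$. By P2 and Theorem 1(i), neither $K$ nor $Z$ accumulates at $c$. Let $Q'$ be the component of $Q\setminus K$ with left endpoint $c$. By Theorem 1(i), the points of $Z\cap Q'\cap(0,y^*]$, if any, form a finite or infinite sequence $y_1<y_2<\cdots$.

*Step 1: The first distance.* Say $y_1\in Z^i$. Over $(c,y_1]$, $h^i=T^i_{y_1}$ and $h^j$ is affine. There are three cases.

(a) $c>0$. By P2, $c\notin C^i$, so $c\in S^j$ and $c\ge z^j$. By (3),
$$g\le\hat G^i(c)-\hat R^i(c)=T^i_{y_1}(c)-\hat R^i(c)\le\tfrac12M(y_1-c)^2. \tag{C.2}$$
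Since $h^j\ge\hat R^j$ with equality at $c$, we also have $h^j(y_1)\ge T^j_c(y_1)$. Set $c'=c$.

(b) $c=0$ and $z^j<z^i$. By P4, $y_1=z^i$. Over $(0,y_1]$, both $h^j$ and $T^j_{z^j}$ are linear, and $h^j(z^j)\ge T^j_{z^j}(z^j)$. So $h^j(y_1)\ge T^j_{z^j}(y_1)$. Set $c'=z^j$.

(c) $c=0$ and $z^j>z^i$. Again $y_1=z^i$.

Suppose that $y_2$ exists. Then $y_2\in Z^j$. In case (c), $y_2-y_1\ge z^j-z^i\ge\delta$. In cases (a) and (b), (3) gives
$$\tfrac12m(y_1-c')^2\le h^j(y_1)-\hat R^j(y_1)=T^j_{y_2}(y_1)-\hat R^j(y_1)\le\tfrac12M(y_2-y_1)^2.$$
So $y_2-y_1\ge\delta$ in all cases.

*Step 2: The other distances.* By (C.1) and Lemma 2, $|\int_{u_1}^{u_n}ds/\omega(s)|\le B$, where $u_n=y_{n+1}-y_n$. Since $u_1\ge\delta$, we get $u_n\ge\delta_0$ for all $n$. In particular, the sequence is finite.

If $K$ met $Q\cap(0,y^*]$, the right endpoint of $Q'$ would lie in $K\cap(0,y^*]$. Theorem 1(iii) would then make the sequence infinite. Hence $K$ misses $(0,y^*]$, and the sequence lists all of $Z\cap Q\cap(0,y^*]$. Finally, (C.2) shows that points of $Z\cap(0,y^*]$ in different components of $D$ are at least $\sqrt{2g/M}\ge\delta$ apart. ∎

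**Proof of Theorem 2.** By (2), $w^i$ is the product of $k^i\circ\zeta^{-1}$ and a positive $C^1$ function. Also, $s\le C\omega(s)$ for some constant $C$ over any bounded range of $s$. So, over each compact interval in $(0,\bar y)$, condition O gives the second inequality in (6) for both players. It suffices to replace $\omega$ by a multiple of itself, and $\Theta$ by $y\mapsto y-\Theta(\zeta^{-1}(y))$.

Suppose that $c\in K$ is an endpoint of a component of $\mathcal U\setminus K$, and that the exception in Theorem 1(iii) does not apply. Choose a compact interval in $D$, with $c$ in its interior, over which $w^1$ and $w^2$ are positive. By Theorem 1, it contains a strictly monotone sequence of consecutive points of $Z$ in that component, converging to $c$. Their successive distances $u_n$ tend to $0$. Yet $\int_{u_n}^{u_1}ds/\omega(s)$ is bounded, by (C.1) and Lemma 2. This contradicts Osgood's condition.

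If $K\ne\emptyset$, every component of $\mathcal U\setminus K$ has an endpoint in $K$. Hence the only component is $(0,z^1)$, and $z^1=z^2$. Then P2 and Theorem 1 give $D=\mathcal U$ and $Z=\emptyset$, so the MPE is of the second type. If $K=\emptyset$, P2 and Theorem 1(i)–(ii) show that it is of the first type.

Finally, let $z^1\ne z^2$, and choose $y^*\in(z^1\wedge z^2,\bar y)$ with $y^*\ge\zeta(a)$. As $\omega$ is Osgood, the number $\delta_0$ in Proposition 3 exists. This gives the uniform bound. ∎

The remaining proofs use small perturbations of the exit payoffs.

**Lemma 3.** *Let $Y=[y_-,y_+]$, where $y_-<z^i<y_+<\zeta(\alpha^i)$ and $w^i>0$ over $Y$. If $\xi$ is supported in $Y$ and $\|\xi\|_{C^2}$ is small enough, then replacing $\hat R^i$ by $\hat R^i+\xi$ preserves A1–A7, with the same $\alpha^i$.*

**Proof of Lemma 3.** The change in $R^i$ is bounded, so A1–A2 persist. For small $\xi$, $w^i-\xi''$ has the sign of $w^i$ and $(\hat R^i+\xi)(z^i)>0$, which gives A3. The tangents at $y_\pm$ are unchanged, so by G1 the new threshold $\tilde z$ lies in $(y_-,y_+)$.

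For small $\xi$, $\hat R^i+\xi<\hat G^i$ over $Y$. The new transformed stand-alone value equals $\hat R^i+\xi$ over $[\tilde z,\infty)$. It is linear over $(0,\tilde z]$, and hence strictly below $\hat G^i$ there by G3. This gives A6. The other assumptions do not involve $R^i$. ∎

**Proof of Theorem 3.** We first choose the thresholds, and then adjust $R^2$ so that they form an equilibrium.

Let $z=z^1=z^2$. In the variable $y$, $F$ is a compact subset of $(z,\bar y)$. Set $y_F=\max F$ and $E=F\cup[y_F,\infty)$. We want $K=E\cap(0,\bar y)$. Fix $Y=[y_-,y_+]$, with $y_-<z$ and $y_F<y_+<\bar y$, such that $w^1,w^2>0$ over $Y$. By A8 and (2), both weights are Lipschitz over $Y$. Below, $\lambda>0$ is small. The constants $C$, and those implicit in $O(\cdot)$, depend only on the game, $\omega$, $F$, $Y$, and the fixed functions $\chi$ and $\kappa$ of Step 3.

*Step 1: Player 1's thresholds.* Because $\omega$ is concave and not Osgood, $u\mapsto\int_0^uds/\omega(s)$ is an increasing bijection of $\mathbb R_+$. Its inverse $H$ satisfies $H'=\omega(H)$. Define
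$$\rho(y)=H\big(\lambda\operatorname{dist}(y,E)\big),\qquad y\in[z,y_F].$$
Then $\rho$ is Lipschitz, $|\rho'|\le\lambda\omega(\rho)$ a.e., and $\rho\to0$ uniformly as $\lambda\to0$. Take $\lambda$ so small that $|\rho'|\le\frac12$. The map $\Phi(y)=y+\rho(y)$ is then continuous and strictly increasing, and its fixed points are the points of $F$.

Call the components of $(0,\infty)\setminus E$ *gaps*. In the first gap, $(0,\min F)$, let $p_0=z$ and $p_{n+1}=\Phi(p_n)$ for $n\ge0$. This sequence increases to $\min F$. Every other gap is mapped bijectively onto itself by $\Phi$. There we let $(p_n)_{n\in\mathbb Z}$ be the orbit of the midpoint, which tends to the endpoints of the gap as $n\to\pm\infty$. We omit the gap from the notation, and reserve the symbols $p_0$ and $q_0$ for the first gap.

Let $u_n=p_{n+1}-p_n=\rho(p_n)$. Over $[p_{n-1},p_n]$, $\rho$ lies between $\frac12u_{n-1}$ and $\frac32u_{n-1}$. Therefore
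$$\tfrac12\le\frac{u_n}{u_{n-1}}\le\tfrac32,\qquad|u_n-u_{n-1}|\le C\lambda u_n\omega(u_n),\qquad u_n\le C\lambda\omega(u_n). \tag{C.3}$$
The last bound holds because $u_n/\omega(u_n)\le H^{-1}(u_n)\le\lambda y_F$.

*Step 2: Player 2's thresholds.* Let $q_n$ be the $w^1$-barycenter of $[p_n,p_{n+1}]$. Since $w^1$ is positive and Lipschitz,
$$q_n=p_n+\tfrac12u_n+O(u_n^2).$$
Call $[q_{n-1},q_n]$ a *cell*. For small $\lambda$, its length $\ell_n$ lies in $[u_n/2,2u_n]$. The cells of all the gaps have disjoint interiors and lie in $[q_0,y_F]$.

The point $p_n$ need not be the $w^2$-barycenter of its cell. The error is
$$\epsilon_n\equiv\int_{q_{n-1}}^{q_n}(s-p_n)w^2(s)\,ds=\tfrac12w^2(p_n)\big[(q_n-p_n)^2-(p_n-q_{n-1})^2\big]+O(u_n^3).$$
By (C.3),
$$|\epsilon_n|\le C\big(u_n|u_n-u_{n-1}|+u_n^3\big)\le C\lambda\,\ell_n^2\,\omega(\ell_n). \tag{C.4}$$

*Step 3: Removing the errors.* Fix $\chi\in C_c^\infty((0,1))$ with $\int\chi(t)\,dt=0$ and $\int t\chi(t)\,dt=1$. Define
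$$f(y)=\frac{\epsilon_n}{\ell_n^2}\,\chi\Big(\frac{y-q_{n-1}}{\ell_n}\Big)$$
over each cell, and $f=0$ elsewhere. Then
$$\int_{q_{n-1}}^{q_n}(s-p_n)\big(w^2(s)-f(s)\big)\,ds=0. \tag{C.5}$$
For $y,y'$ in the same cell, (C.4) gives
$$|f(y)-f(y')|\le C\lambda\,\frac{\omega(\ell_n)}{\ell_n}\,|y-y'|\le C\lambda\,\omega(|y-y'|).$$
The function $f$ vanishes at the endpoints of the cells and outside the cells. So the last bound holds for all $y,y'$ after doubling $C$.

Fix a smooth function $\kappa$ equal to $1$ over $(0,y_F]$ and to $0$ over $[y_+,\infty)$, and set
$$\xi_0(y)=\kappa(y)\int_0^y(y-s)f(s)\,ds.$$
Then $\xi_0$ is supported in $[q_0,y_+]$, $\xi_0''=f$ over $(0,y_F]$, and $\|\xi_0\|_\omega\le C\lambda$.

*Step 4: Separating the stand-alone thresholds.* Let $T_0$ be the line through the origin that meets $T^2_{q_0}$ at $z$. Since $q_0>z$, we have $T_0(z)>\hat R^2(z)$. So $T_0>T^2_z\ge\hat R^2$ over $(0,z]$. We can therefore choose a smooth function $\xi_1$, supported in $(y_-,q_0)$, such that
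$$\xi_1(z)=0\ne\xi_1'(z),\qquad\|\xi_1\|_\omega\le\lambda,\qquad T_0>\hat R^2+\xi_1\ \text{ over }(0,z].$$

Let $\xi=\xi_0+\xi_1$ and $\eta=\psi\cdot\xi\circ\zeta$. Under A8, $\psi''$ and $\zeta''$ are locally Lipschitz. Since $\omega(Cs)\le C\omega(s)$ for $C\ge1$, we obtain $\|\eta\|_\omega\le C\lambda$, which is at most $\varepsilon$ for small $\lambda$.

By Lemma 3, the perturbed game satisfies A1–A7 for small $\lambda$, and $w^2-\xi''>0$ over $[y_-,\infty)$. The tangent to $\hat R^2+\xi$ at $z$ has intercept $-z\xi_1'(z)\ne0$. By G1, player 2's new threshold differs from $z$. This proves (i).

*Step 5: The value functions.* From now on, $R^2$ and $T^2_c$ refer to the perturbed payoff. The tangent at $q_0$ is unchanged. Let $P^1$ consist of $E$ and all the $p_n$, and let $P^2$ consist of $E$ and all the $q_n$. Both sets are closed. Define the concave functions
$$h^1=\inf_{c\in P^1}T^1_c,\qquad h^2=T_0\wedge\inf_{c\in P^2}T^2_c.$$

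By (3), for $c\ge z$, $T^i_c(y)$ decreases with $c$ when $c<y$ and increases with $c$ when $c>y$. So each infimum is attained at the nearest point of $P^i$ on one side of $y$. By the definition of $q_n$ and by (C.5), consecutive tangents of player 1 meet at the $q_n$, and consecutive tangents of player 2 meet at the $p_n$. Finally, $T^2_{q_0}(0)>0$, so $T_0$ lies below $T^2_{q_0}$ exactly to the left of $z$. It follows that:

- $h^i=\hat R^i$ over $P^i$;
- $h^1=T^1_z$ over $(0,q_0]$, and $h^1=T^1_{p_n}$ over each cell $[q_{n-1},q_n]$;
- $h^2=T_0$ over $(0,z]$, and $h^2=T^2_{q_n}$ over each $[p_n,p_{n+1}]$.

Thus $h^i$ is positive and is locally affine outside $P^j$. By strict concavity, G2, and Step 4, $h^i>\hat R^i$ outside $P^i$.

We also have $h^i<\hat G^i$ over $(0,\zeta(\alpha^i))$ for small $\lambda$. Over $[z,y_+]$, this holds because, by (3), $h^i$ converges uniformly to the unperturbed $\hat R^i$ as $\lambda\to0$. Over $(0,z]$, it then follows from the linearity of $h^i$ and G3. Beyond $y_+$, $h^i$ equals the unperturbed $\hat R^i$.

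*Step 6: The equilibrium.* Return to the variable $x$. Let $v^i=\psi\cdot h^i\circ\zeta$, and define
$$S^j=(\alpha,\alpha^i],\qquad\mu^j=\frac{-\mathcal Av^i}{G^i-v^i}\quad\text{over }(\alpha^i,\beta).$$
By (1) and Step 5, $\mu^j$ is a nonnegative Radon measure supported in $\zeta^{-1}(P^j)$, where $v^j=R^j$. Moreover, $v^i=R^i$ over $(\alpha,\bar\alpha]$, and $R^i=G^i$ over $S^j$. So V1 and V2 hold, and V3 holds with equality by construction.

By Proposition 1, this profile is an MPE with values $v^1,v^2$ and with $D=\mathcal U$. Since $P^1\cap P^2=E$, the set $K$ is as claimed. ∎

**Proof of Corollary 1.** If $\omega$ is Osgood, apply Theorem 2. Otherwise, apply Theorem 3 to the game of Proposition 2 with $\Delta=0$. The perturbed waiting costs locally have a multiple of $\omega$ as a modulus of continuity. In the resulting MPE, $D=(s^1\vee s^2,\beta)$ and $K$ contains an interval. So the densities in (5) are nonzero. ∎

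**Proof of Corollary 2.** By Theorem 1, it suffices to show that every pair in $\mathcal R$ can be approximated by pairs having a neighborhood over which $K\cap(0,\zeta(a)]=\emptyset$ in every MPE. Note that, by G1, $z^i$ depends continuously on the pair.

Given a pair, choose $y^*\in(z^1\wedge z^2,\bar y)$ with $y^*\ge\zeta(a)$. Using mollification, a cutoff, and Lemma 3, make an arbitrarily small perturbation after which each $\hat R^i$ is smooth near $[z^i,y^*\vee z^i]$. If then $z^1=z^2$, add to $\hat R^2$ a small smooth bump that vanishes at $z^2$ and has nonzero slope there. We obtain a pair with $z^1\ne z^2$ for which each $w^i$ is positive and $L$-Lipschitz, for some $L>0$, over a compact interval $Y^i$ containing $[z^i,y^*\vee z^i]$ in its interior.

Consider nearby pairs in $\mathcal R$, with weights $\tilde w^i$ satisfying $|\tilde w^i-w^i|\le\epsilon$ over $Y^i$. Over a small enough neighborhood, their thresholds lie in $Y^i$, the constants $m,M,g$ of Proposition 3 can be held fixed, and $\delta$ is bounded away from zero.

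The continuous functions $\tilde w^i-w^i$ over $Y^i$ admit a common modulus of continuity $\omega_0$ that is concave and at most $2\epsilon$. So (6) holds with $\Theta(y)=y$ and $\omega(s)=Ls+\omega_0(s)$. Then $B\le y^*/m$, while
$$\int_0^\delta\frac{ds}{\omega(s)}\ge\frac1L\log\Big(1+\frac{L\delta}{2\epsilon}\Big).$$
For small $\epsilon$, the right-hand side exceeds $B$, and Proposition 3 applies. ∎
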